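\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,semicolon]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\Sh}{\mathsf{Sh}}
\newcommand{\Ct}{\mathsf{N}}
\newcommand{\Dp}{\mathsf{S}}

\title{Learning Laws of Random Measures:\\ A Sparse Reduction\\ and Exact Wasserstein over Wasserstein Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a hierarchical model every group of data has a distribution of its own, and the object to be learned is the law of that distribution. A standard loss is the Wasserstein over Wasserstein distance. Its sample complexity has been unknown even for the Dirichlet process, where the bounds of Catalano and Lavenant leave the whole range between polynomial and logarithmic rates. In this paper we determine it. First, we read a draw as a graded sparse configuration, in the sense of Kozdoba and Mannor, and reduce its description to two statistics of its weights. Next, we show that for a Dirichlet process with concentration $\theta$ and a bounded base density on a compact subset of $\mathbb R^d$, the expected distance of order one between the law and its empirical version on $n$ draws is, up to constant factors,
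\[
 (\ln n)^{\frac12-\frac1{2d(d+1)}}\exp\Bigl(-2\sqrt{\tfrac{\kappa\ln n}{d+1}}\Bigr),
 \qquad \kappa=(1+\theta)\ln(1+1/\theta)-1 .
\]
We obtain the rate for every order of the distance, and no law on $n$ points does better. We also find the exact rate for Pitman--Yor processes and the exact exponent for hierarchical Dirichlet processes. Finally, at order one no estimator improves on the Dirichlet rate by more than a factor $\ln^2n$, even over laws with a bounded density against the process.
\end{abstract}

\section{Introduction}\label{sec:intro}

In models of grouped data, a group is described by a probability measure and the population of groups by a law on such measures. The measures that the standard models produce are \emph{discrete}: each is a countable sum of weighted atoms. They are \emph{graded}: a few atoms hold most of the mass, and the weights of the others decay without reaching zero. And the grading is \emph{random}: the number of atoms visible at a given accuracy differs from one draw to the next.

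Our main example is the Dirichlet process \citep{ferguson}. The other two are the Pitman--Yor process \citep{py}, whose weights decay polynomially, and the hierarchical Dirichlet process \citep{teh}, whose groups share their atoms. Laws of this kind are compared by the Wasserstein distance whose ground metric is again a Wasserstein distance. This \emph{Wasserstein over Wasserstein} distance is used for posterior contraction \citep{nguyen}, for topic models \citep{yurochkin} and for comparing datasets \citep{alvarez}.

We ask how fast the empirical law of $n$ independent draws converges in this distance. \citet[Theorem~4.1]{cl} showed that for the Dirichlet process the error decays more slowly than every power of $n$. From above they gave a logarithmic bound, common to all laws. The rate between the two remained open.

\paragraph{The reduction.} The method comes from \citet{km}, who study the supervised learning of functions of weighted configurations. They split the data law into shells by the number of atoms that matter, and cover each shell through its heavy atoms at a resolution of its own. From below they use that a ball is an anisotropic box, with axes set by the weights. We apply this plan to the draws of a random measure. Heavy atoms are coded one by one, and everything else is coded together, as a single measure of small mass (Theorem~\ref{thm:red}). A matching bound holds for the mass of a ball (Proposition~\ref{prop:ball}).

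\paragraph{Complexity.} On $k$ atoms both estimates are accurate to a factor $e^{O(k)}$. For the Dirichlet process the relevant $k$ is of order $\sqrt{\ln n}$, and multiplying $n$ by $e^{O(\sqrt{\ln n})}$ changes the rate only by a constant factor. So the shells determine the rate itself, as well as its exponent. The shells that dominate consist of rare draws with unusually many heavy atoms, and $\kappa$ comes from their large deviations.

Our results are the following.
\textbf{(i)} \emph{The Dirichlet process.} We determine the rate up to constant factors, in every dimension and for every order of the distance (Theorem~\ref{thm:dp}).
\textbf{(ii)} \emph{Polynomial weights.} We do the same for Pitman--Yor and related processes (Theorem~\ref{thm:poly}).
\textbf{(iii)} \emph{Shared atoms.} For the hierarchical process the rate is $\exp(-(\frac32+o(1))\theta^{-1/3}(\ln n)^{2/3})$ in every dimension (Theorem~\ref{thm:hdp}).
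\textbf{(iv)} \emph{Other estimators.} At order one, and up to $\ln^2n$, the Dirichlet rate is minimax for estimating the law and for learning Lipschitz functionals of the measure (Theorem~\ref{thm:minimax}).

\section{Literature}\label{sec:lit}

\paragraph{Laws of random measures.} The closest result is that of \citet{cl}, at order one on a bounded subset of $\mathbb R^d$. Their lower bound is $c_\gamma n^{-\gamma}$ for every $\gamma>0$, when the support of the base measure has an interior. Their upper bound is printed, in the arXiv version, as $C\ln\ln n/\ln n$ for every law. For $d\ge2$ it needs an exponent $1/d$ (Theorem~\ref{thm:poly}), in line with the metric order of Wasserstein space and the maximal quantization orders of \citet{bb}. \citet{nguyen} shows that most of the mass of a Dirichlet process lies on a set of small covering number, a bound at a single scale.

\paragraph{Sparsity profiles.} \citet{km} work in a matching metric, which on an interval dominates $W_1$. There, a mean weight of $e^{-\beta k}$ beyond the $k$ heaviest atoms gives them the upper bound $Ce^{-\sqrt{\beta\ln n/2}}$. On a law built for the purpose they prove a lower bound with twice that exponent. They do not treat the priors studied here. Their lower bound separates atoms by their weights, which is impossible in $W_p$, where mass can split. We separate atoms by their locations, and we keep the law of the whole weight sequence in place of its mean tail. Rates of a similar shape occur in Hilbert space \citep{lei} and for finite point processes \citep{huang}.

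\paragraph{Quantization.} Passing from a codebook to the empirical measure is standard \citep{blg,wb}, and \citet{he} study both problems for It\^o processes. \citet{ad} code a real L\'evy process at a cost that includes the sum of the logarithms of its large jumps, which is our depth statistic. For the gamma process they find the entropy coding error $\exp(-\Theta(\sqrt r))$ at rate $r$, and note that their quantization theorem does not apply. That atypical paths can govern quantization is known for compound Poisson processes \citep{adsv}. The threshold we give each draw is the reverse water-filling level of rate--distortion theory.

\section{Random Measures and the Sparse Reduction}\label{sec:red}

\subsection{Setting}

\paragraph{The space.} Let $(\cV,\rho)$ be a compact metric space of diameter at most $1$. We assume that for every $r\le1$ it has an $r$-net of at most $C_0r^{-d}$ points, where $d>0$. A probability measure $H$ on $\cV$ is \emph{regular} if $H(B(x,r))\le C_0r^d$ for all closed balls. After scaling, every bounded density on a compact subset of $\mathbb R^d$ is an example.

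Fix $p\in[1,\infty)$. Let $\cP$ be the probability measures on $\cV$ with the distance $W_p$, and let $\WW_p$ be the Wasserstein distance of order $p$ between laws on $(\cP,W_p)$. We call $W_p^p$ the \emph{cost}. It is at most the total variation distance. Put
\[
 L:=\ln n,\qquad D:=1+\frac dp,\qquad b:=1-\frac{p}{dD}=1+\frac1D-\frac pd .
\]
Constants $c,C>0$ may depend on $C_0,d,p$ and the law, and may change from line to line. We write $\asymp$ for equality up to such constants. All rates are for $n$ sufficiently large.

\paragraph{The laws.} A \emph{species sampling process} with base $H$ is $P=\sum_jw_j\delta_{X_j}$, where $w$ is a random probability vector and the $X_j$ are i.i.d.\ from $H$, independently of $w$. We write $w_{(1)}\ge w_{(2)}\ge\cdots$ for the sorted weights. The Dirichlet process $\DP(\theta,H)$ is the case
\begin{equation}\label{eq:stick}
 w_j=V_jy_j,\qquad y_j:=\prod_{i<j}(1-V_i),\qquad V_i\ \text{i.i.d. }\mathrm{Beta}(1,\theta)
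\end{equation}
\citep{sethuraman}. If $\tau\sim\mathrm{Gamma}(\theta)$ is independent of $P$, then $\gamma:=\tau P$ is the \emph{gamma process} \citep{ferguson}. Its restrictions to disjoint sets are independent, and $\gamma(B)\sim\mathrm{Gamma}(\theta H(B))$.

\subsection{Reduction}

\begin{definition}[Count and depth]
The \emph{count} and the \emph{depth} of a probability vector $w$ at a threshold $t>0$ are
\[
 \Ct_t(w):=\sum_j\min(1,w_j/t),\qquad \Dp_t(w):=\sum_j\ln_+(w_j/t).
\]
\end{definition}

\begin{theorem}[Reduction]\label{thm:red}
Let $k\ge1$ be an integer, $\eta>0$ and $S\ge0$. Consider the probability measures $\sum_jw_j\delta_{x_j}$ with $\Ct_\eta(w)\le k$ and arbitrary locations.
\begin{enumerate}
\item[(i)] Those with $\Dp_\eta(w)\le S$ lie within cost $4\eta k^{1-p/d}$ of a subset of $\cP$ of size at most $\exp(C(k+S))$.
\item[(ii)] Put $t:=\eta k^{-1/D}$. Those with $\Dp_t(w)\le S$ lie within cost $4\eta k^{1-p/d}=4k^bt$ of a subset of $\cP$ of size at most $\exp(DS+Ck+C\ln_+(1/\eta))$.
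\end{enumerate}
\end{theorem}

Part (i) serves when the depth and the count are comparable, and part (ii) when the depth is much larger. Of the coefficient $D$, the part $d/p$ pays for locations and the part $1$ for weights. The same coefficient appears from below.

\begin{proposition}[The mass of a ball]\label{prop:ball}
Let $P\sim\DP(\theta,H)$ with $H$ regular. Let $\mu_0=\sum_{j\le m}v_j\delta_{z_j}\in\cP$ have $m\ge2$ distinct atoms, and put $r_j:=\frac12\min_{i\ne j}\rho(z_i,z_j)$. For $0<\varepsilon\le\frac12$ and every $J\subseteq\{j:v_jr_j^p\ge8\varepsilon\}$,
\[
 \Pb\bigl(W_p^p(P,\mu_0)\le\varepsilon\bigr)\le\frac{C^m}{\varepsilon}\prod_{j\in J}r_j^{-p}\Bigl(\frac{\varepsilon}{mv_j}\Bigr)^{D}.
\]
\end{proposition}

Both statements are proved in Appendix~\ref{app:red}.

\section{Complexity}\label{sec:comp}

For a law $Q$ on $\cP$, let $P\sim Q$ and let $\hat Q_n$ be the empirical law of $n$ independent draws. The \emph{empirical error} and the \emph{quantization error} are
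\[
 \Delta_n(Q):=\E\,\WW_p^p(\hat Q_n,Q),\qquad
 q_n(Q):=\inf_{\cC\subseteq\cP,\ |\cC|\le n}\E\,W_p^p(P,\cC).
\]
Every law $\nu$ on $n$ points has $\WW_p^p(\nu,Q)\ge q_n(Q)$, so $\Delta_n\ge q_n$. We bound $\Delta_n$ from above in Appendix~\ref{app:upper} and $q_n$ from below in Appendix~\ref{app:lower}.

\subsection{Rates from the weights}

\begin{theorem}[The Dirichlet process]\label{thm:dp}
Let $Q=\DP(\theta,H)$, and put
\[
 \kappa:=(1+\theta)\ln(1+1/\theta)-1,\qquad
 \psi(n):=L^{b/2}\exp\bigl(-2\sqrt{\kappa L/D}\bigr).
\]
For every $H$, $\Delta_n(Q)\le C\psi(n)$. Conversely, if $H$ is regular then $q_n(Q)\ge c\,\psi(n)$, and hence $\Delta_n(Q)\asymp q_n(Q)\asymp\psi(n)$.
\end{theorem}

A codebook of size $n$ affords each draw a depth $s\approx L/D$. A typical draw spreads this depth over about $\sqrt{2\theta s}$ atoms and is resolved to about $e^{-\sqrt{2s/\theta}}$. Since $\kappa<1/(2\theta)$, the mean error is much larger. It comes from the draws that need about $\sqrt{s/\kappa}$ atoms.

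\begin{theorem}[Polynomial weights]\label{thm:poly}
Let $Q$ be the law of a species sampling process, let $a>1$, and suppose that $Z:=\sup_jj^aw_{(j)}$ has finite mean. Then $\Delta_n(Q)\le CL^{1-a-p/d}$. Conversely, if $H$ is regular and $\inf_jj^aw_{(j)}>0$ with positive probability, then $q_n(Q)\ge cL^{1-a-p/d}$. Moreover, if $\cV$ carries a regular measure, the supremum of $\Delta_n$ over all laws on $\cP$ is $\asymp L^{-p/d}$.
\end{theorem}

Here about $k=L$ atoms are resolved. The error is the mass $k^{1-a}$ of the others, moved across the spacing $k^{-1/d}$.

\begin{theorem}[Shared atoms]\label{thm:hdp}
Let $H$ be regular, $P_0\sim\DP(\theta,H)$, $\alpha>0$ and $Q=\DP(\alpha,P_0)$. For almost every $P_0$, both $\Delta_n(Q)$ and $q_n(Q)$ are
\[
 \exp\Bigl(-\bigl(\tfrac32+o(1)\bigr)\,\theta^{-1/3}L^{2/3}\Bigr).
\]
\end{theorem}

The exponent does not involve $\alpha$, $d$ or $p$. Since $P_0$ has the same support as $H$, the support of the base measure does not determine the rate, and the converse in Theorem~\ref{thm:dp} needs a hypothesis such as regularity.

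\subsection{Other estimators}

\begin{theorem}[Minimax risks]\label{thm:minimax}
Let $p=1$ and $Q=\DP(\theta,H)$ with $H$ regular. Both of the following lie between $c\,\psi(n)/L^2$ and $C\psi(n)$.
\begin{enumerate}
\item[(i)] The risk $\inf_{\tilde Q}\sup_{Q'}\E\,\WW_1(\tilde Q,Q')$ of estimating a law $Q'$ with $\frac12\le dQ'/dQ\le\frac32$ from $n$ draws of $Q'$.
\item[(ii)] The risk $\inf_{\tilde f}\sup_f\E\int|\tilde f-f|\,dQ$ of learning a $1$-Lipschitz function $f$ on $(\cP,W_1)$ from its values at $n$ draws of $Q$.
\end{enumerate}
\end{theorem}

So the constant $\kappa$ cannot be improved by smoothing the empirical law or by any other procedure.

\section{Examples}

\paragraph{The unit interval.} The law $\DP(1,\mathrm{Unif}[0,1])$ at $p=1$ is the one simulated by \citet{cl}. Theorem~\ref{thm:dp} gives
\[
 \Delta_n\asymp(\ln n)^{1/4}\exp\bigl(-\sqrt{(4\ln2-2)\ln n}\bigr).
\]
The coefficient of $\sqrt{\ln n}$ is $0.879$. The mean-tail bound of \citet{km}, at $\beta=\ln2$, has $0.589$, and the typical draw would suggest $1$.

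\paragraph{Finitely many observations per group.} Suppose each Dirichlet draw is replaced by the empirical measure of $m$ observations from it. The expected cost of this step is at most $m^{-1/2}\sum_j\E\sqrt{w_j}\le Cm^{-1/2}$. The resulting estimator is still a law on $n$ points. For regular $H$ its error is therefore $\asymp\psi(n)$ once $m\ge\psi(n)^{-2}=n^{o(1)}$.

\paragraph{Pitman--Yor processes.} With discount $\sigma\in(0,1)$ and any concentration $\theta>-\sigma$, the weights satisfy both hypotheses of Theorem~\ref{thm:poly} at $a=1/\sigma$ (Lemma~\ref{lem:py}). On a regular base, $\Delta_n\asymp(\ln n)^{1-1/\sigma-p/d}$. As $\sigma\uparrow1$ the exponent tends to that of the worst law.

\section{Conclusions and Future Work}

We determined the Wasserstein over Wasserstein rates of the Dirichlet and Pitman--Yor processes on regular bases, and the exponent for the hierarchical process. In each case the rate follows from the law of the number of atoms that a draw shows at a given accuracy.

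Two questions remain. One is whether $\Delta_n/\psi(n)$ converges, which would require the factors $e^{O(k)}$ to first order. The other is the exact minimax risk. Theorem~\ref{thm:minimax} leaves a factor $\ln^2n$, and it does not cover $p>1$ or polynomial weights.

\appendix

\section{Proofs for Section~\ref{sec:red}}\label{app:red}

\subsection{Covering the whole space}

The usual entropy bound for $\cP$ \citep[see][]{bb} carries a logarithmic factor, which would change our rates. We prove the form without it for completeness.

\begin{lemma}[Entropy of $\cP$]\label{lem:entropy}
For every $k\ge1$, all of $\cP$ lies within cost $k^{-p/d}$ of a subset of size at most $e^{Ck}$.
\end{lemma}

\begin{proof}
Let $m$ be the least integer with $2^{p+1-mp}\le k^{-p/d}$, so that $2^{md}\le Ck$. For $0\le h\le m$ let $N_h$ be a $2^{-h}$-net of at most $C_02^{hd}$ points, with $N_0$ a single point. Put $\beta_h:=2^{-(p+1)(m-h)}$.

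Given $\mu\in\cP$, move it to the nearest points of $N_m$. For $h=m,\dots,1$, leave at each point of $N_h$ the largest available multiple of $\beta_{h-1}/|N_h|$, and move the rest to the nearest point of $N_{h-1}$. The mass reaching level $h$ is at most $\beta_h$. So what is left at level $h\ge1$ is described by $|N_h|$ nonnegative integers of sum at most $2^{p+1}|N_h|$, which allows $e^{C|N_h|}$ choices. Level $0$ is determined by the others, and $\sum_h|N_h|\le Ck$.

Mass left at level $h$ has moved by at most $2^{1-h}$. The cost is at most $\sum_h\beta_h2^{p(1-h)}\le2^{p+1-mp}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:red}}

\emph{The code.} Call $j$ \emph{heavy} if $w_j\ge\eta$, and give it the level $l_j:=\lfloor\ln(w_j/\eta)\rfloor$. At most $k$ indices are heavy. For each $l\ge0$ fix a net of radius $k^{-1/d}e^{-l/p}$ with at most $C_0ke^{ld/p}$ points. The \emph{symbol} of a heavy atom consists of its level, its nearest point in the net of that level, and its weight rounded down to a multiple of $\eta$. Level $l$ has at most $C_1ke^{Dl}$ symbols, with $C_1:=eC_0$.

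Moving a rounded weight to its net point costs at most $\eta e^{l+1}\cdot k^{-p/d}e^{-l}$. The light atoms and the rounding remainders together have mass at most $\eta\,\Ct_\eta(w)\le k\eta$, and the symbols determine this mass. Normalize this remaining measure and code it by Lemma~\ref{lem:entropy}. Adding the plans, the total cost is at most $(e+1)\eta k^{1-p/d}$. It remains to count the multisets of symbols.

\emph{Part (i).} Here $\sum_jl_j\le S$. Give a symbol of level $l$ the value $g_l:=\frac12e^{-(D+1)l}$, and a multiset the product of its values. Each multiset that occurs has value at least $2^{-k}e^{-(D+1)S}$. The values of all finite multisets sum to at most
\[
 \prod_{l\ge0}(1-g_l)^{-C_1ke^{Dl}}\le\exp\Bigl(C_1k\sum_{l\ge0}e^{-l}\Bigr)\le e^{2C_1k}.
\]
So at most $e^{C(k+S)}$ multisets occur.

\emph{Part (ii).} The levels are at most $\Lambda:=\lfloor\ln_+(1/\eta)\rfloor$, so there are at most $2^{k+\Lambda+1}$ multisets of levels. For one that occurs, the number of choices of symbols is at most
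\[
 \prod_{j\text{ heavy}}C_1ke^{Dl_j}\le C_1^k\prod_{j\text{ heavy}}(w_j/t)^D\le C_1^ke^{DS}.
\]
This proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:ball}}

\emph{Localizing the cost.} Let $B_j$ be the open ball of radius $r_j$ about $z_j$. These balls are disjoint. For a finite measure $\nu$ put
\[
 Y_j(\nu):=\int_{B_j}\rho(x,z_j)^p\,d\nu(x)+r_j^p\,|\nu(B_j)-v_j| .
\]
We claim that $\sum_jY_j(P)\le3W_p^p(P,\mu_0)$. Take an optimal plan. The atom of $\mu_0$ nearest to a point of $B_j$ is $z_j$, so the integrals sum to at most the cost. Mass at least $(P(B_j)-v_j)_+$ goes from $B_j$ to other atoms, and mass at least $(v_j-P(B_j))_+$ reaches $z_j$ from outside $B_j$. Both travel at least $r_j$. Each of these two families of flows is disjoint in $j$, and the claim follows.

Let $\gamma=\tau P$ be the gamma process. The variables $Y_j:=Y_j(\gamma)$ are independent. If $W_p^p(P,\mu_0)\le\varepsilon$ and $\tau\in[1-\varepsilon,1]$, then $\sum_jY_j\le4\varepsilon$. The second event is independent of the first and has probability at least $c\varepsilon$. Hence
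\begin{equation}\label{eq:cheb}
 c\varepsilon\,\Pb\bigl(W_p^p(P,\mu_0)\le\varepsilon\bigr)
 \le\Pb\Bigl(\sum_{j\in J}Y_j\le4\varepsilon\Bigr)
 \le e^{4m}\prod_{j\in J}\E\bigl[e^{-mY_j/\varepsilon};\,Y_j\le4\varepsilon\bigr].
\end{equation}

\emph{One ball.} Let $j\in J$ and $0<u\le4\varepsilon$, so that $u\le v_jr_j^p/2$. On $\{Y_j\le u\}$ the mass $\gamma(B_j)$ lies in a fixed interval of length $2u/r_j^p$ inside $[v_j/2,3v_j/2]$. If $H(B_j)=0$ this has probability zero. Otherwise the gamma density of $\gamma(B_j)$ is at most $CH(B_j)/v_j$ there.

Put $B':=B_j\cap B(z_j,(4u/v_j)^{1/p})$. On the same event $\gamma(B_j\setminus B')\le v_j/4$, so $\gamma(B')/\gamma(B_j)\ge\frac12$. This ratio is independent of $\gamma(B_j)$ and has mean $H(B')/H(B_j)$. By Markov's inequality and regularity,
\[
 \Pb(Y_j\le u)\le\frac{CH(B_j)}{v_j}\cdot\frac{2u}{r_j^p}\cdot\frac{2H(B')}{H(B_j)}\le Cr_j^{-p}(u/v_j)^D .
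\]
With $\lambda:=m/\varepsilon$, the $j$th factor in \eqref{eq:cheb} equals $\int_0^\infty\lambda e^{-\lambda u}\,\Pb(Y_j\le u\wedge4\varepsilon)\,du$. This is at most $Cr_j^{-p}(\lambda v_j)^{-D}$. \qed

\section{Proofs for Section~\ref{sec:comp}: upper bounds}\label{app:upper}

\subsection{The coupling and the shells}

\begin{lemma}[From a codebook to the sample]\label{lem:couple}
For all $Q$, $n$ and $N$, $\Delta_n(Q)\le3^p\bigl(q_N(Q)+\sqrt{N/n}\bigr)$.
\end{lemma}

\begin{proof}
Let $\varphi$ be a nearest-point map onto a codebook $\cC$ of size at most $N$. Apply the triangle inequality through $\varphi_\#\hat Q_n$ and $\varphi_\#Q$. The $p$th powers of the two outer terms have mean at most $\E\,W_p^p(P,\cC)$. That of the middle term is at most a total variation distance on $N$ points, whose mean is at most $\frac12\sqrt{N/n}$ by Cauchy--Schwarz.
\end{proof}

In \eqref{eq:stick} the variables $\xi_i:=-\ln(1-V_i)$ are independent exponentials of rate $\theta$, and $y_{k+1}=\sum_{j>k}w_j$. Given $s>0$, the \emph{threshold} of a draw is the unique $\Phi$ with $\sum_j\ln_+(y_j/\Phi)=s$. Put
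\[
 A_k:=\sum_{j\le k}\ln\frac{y_j}{y_k}=\sum_{i<k}i\,\xi_i,\qquad
 G_k:=(y_1\cdots y_k)^{1/k}=\exp\Bigl(-\sum_{i<k}(1-i/k)\xi_i\Bigr).
\]
The \emph{shells}
\[
 \Sh_k:=\{y_{k+1}<\Phi\le y_k\}=\{A_k\le s<A_k+k\xi_k\},\qquad k\ge1,
\]
partition the draws, and $\Phi=e^{-s/k}G_k$ on $\Sh_k$. Let $\Pb_k$ have density $G_k/\E G_k$ with respect to $\Pb$. Under $\Pb_k$ the $\xi_i$ are independent exponentials of rates $\theta+(1-i/k)_+$, and the locations are still i.i.d.\ from $H$ and independent of them. For every event $F$,
\begin{equation}\label{eq:tilt}
 \E[\Phi;\,\Sh_k\cap F]=e^{-s/k}\,\E G_k\;\Pb_k(\Sh_k\cap F).
\end{equation}
With $k_*:=\sqrt{s/\kappa}$ we also have
\begin{equation}\label{eq:square}
 s/k+\kappa k=2\sqrt{\kappa s}+\kappa(k-k_*)^2/k .
\end{equation}

\begin{lemma}[Masses of the shells]\label{lem:shell}
The following hold with constants independent of $k$ and $s$.
\begin{enumerate}
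\item[(i)] $\E G_k=\E e^{-A_k/k}\asymp e^{-\kappa k}$.
\item[(ii)] $\Pb_k(\Sh_k)\le Ck^{-1/2}$. There is $c_0>0$ such that $\Pb_k(\Sh_k)\ge ck^{-1/2}$ whenever $s$ is large and $|k-k_*|\le c_0\sqrt{k_*}$.
\item[(iii)] $\E\Phi\le Ce^{-2\sqrt{\kappa s}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Direct integration gives
\[
 \kappa=\int_0^1\ln(1+u/\theta)\,du=\int_0^1\frac{u\,du}{\theta+1-u}.
\]
Both integrands are monotone and bounded, so their Riemann sums on $k$ points have error $O(1/k)$.

(i) Both expectations equal $\prod_{i<k}(1+i/(k\theta))^{-1}=e^{-\kappa k+O(1)}$.

(ii) The case $k=1$ is trivial. For $k\ge2$, under $\Pb_k$ the variable $A_k$ is a sum of independent exponentials, so its density is log-concave. Its mean is $\sum_{i<k}i/(\theta+1-i/k)=\kappa k^2+O(k)$, and its standard deviation is $v\asymp k^{3/2}$. A log-concave density of standard deviation $v$ is at most $1/v$ everywhere, and at least $1/(16v)$ within $v/9$ of its mean \citep[Lemma~5.5 and Theorem~5.14]{lv}.

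Since $\xi_k$ is independent of $A_k$ and has mean $1/\theta$, we get $\Pb_k(\Sh_k)\le k/(\theta v)$. In the stated window $|s-\kappa k^2|\le Cc_0k^{3/2}$. For small $c_0$ the interval $(s-k,s]$ therefore lies within $v/9$ of the mean, and $\Pb_k(\Sh_k)\ge\Pb_k(\xi_k\ge1)\,k/(16v)$.

(iii) By \eqref{eq:tilt} and \eqref{eq:square},
\[
 \E\Phi\le Ce^{-2\sqrt{\kappa s}}\sum_{k\ge1}k^{-1/2}e^{-\kappa(k-k_*)^2/k}.
\]
The terms with $k_*/2\le k\le2k_*$ are dominated by a Gaussian sum of width $O(\sqrt{k_*})$ and height $O(k_*^{-1/2})$. Every other term is at most $e^{-\kappa k/4}$. So the sum is bounded.
\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:dp}}

Let $K:=\lceil M\sqrt L\rceil$ for a large constant $M$. For each $t\in\{1,e^{-1},\dots,e^{-K}\}$ take the set of Theorem~\ref{thm:red}(ii) with count $K$, $\eta=K^{1/D}t$ and $S=s$. Their union $\cC$ has size at most $e^{Ds+C_2K}$ for a constant $C_2$. Choose $s:=(L-C_2K)/D$, so that $|\cC|\le n$.

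Consider a draw in $\Sh_k$ with $k<K$, and let $t$ be the least of these values with $t\ge\Phi$. Then $t\le e\Phi+e^{-K}$. Since $w_j\le y_j$, we have $\Dp_t(w)\le s$. Also $\Ct_\eta(w)\le k+y_{k+1}/\eta\le K$. So the draw is within cost $4K^bt$ of $\cC$. The remaining shells have total mass
\[
 \Pb(A_K\le s)\le e^{s/K}\,\E e^{-A_K/K}\le Ce^{s/K-\kappa K}.
\]
By Lemma~\ref{lem:shell}(iii),
\[
 q_n(Q)\le CK^b\bigl(e^{-2\sqrt{\kappa s}}+e^{-K}\bigr)+Ce^{s/K-\kappa K}.
\]
As $\sqrt s=\sqrt{L/D}+O(1)$, this is at most $C\psi(n)$ when $M$ is large.

Finally, $\psi(N)\asymp\psi(n)$ whenever $|\ln N-L|=O(\sqrt L)$. Lemma~\ref{lem:couple} with $N=\lfloor ne^{-2K}\rfloor$ gives $\Delta_n(Q)\le C\psi(n)$. \qed

\subsection{The upper bounds in Theorem~\ref{thm:poly}}

Let $k:=\lfloor c_1L\rfloor$ for a small constant $c_1$. If $Z\le z$ and $\eta=zk^{-a}$, then $w_{(j)}/\eta\le(k/j)^a$. Hence
\[
 \Ct_\eta(w)\le\frac{ak}{a-1},\qquad \Dp_\eta(w)\le a\ln\frac{k^k}{k!}\le ak .
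\]
Theorem~\ref{thm:red}(i) covers these draws at cost $Czk^{1-a-p/d}$ with $e^{Ck}$ measures. Let $\cC$ be the union of these sets over the powers of two $z\in[1,2k^{a+p/d}]$. Since the cost never exceeds $1$, every draw is within cost $C(1+Z)k^{1-a-p/d}$ of $\cC$. For small $c_1$ we have $|\cC|\le\sqrt n$, and Lemma~\ref{lem:couple} gives the bound. With Lemma~\ref{lem:entropy} in place of the theorem, the same step gives $\Delta_n\le CL^{-p/d}$ uniformly over all laws. \qed

\begin{lemma}[Pitman--Yor weights]\label{lem:py}
For discount $\sigma\in(0,1)$, concentration $\theta>-\sigma$ and $a=1/\sigma$, we have $\E Z<\infty$, and $\inf_jj^aw_{(j)}>0$ almost surely.
\end{lemma}

\begin{proof}
Let $\Gamma_j$ be the arrival times of a unit Poisson process and $\Sigma:=\sum_j\Gamma_j^{-a}$. The sorted weights have the law of $(\Gamma_j^{-a}/\Sigma)_j$ under the density proportional to $\Sigma^{-\theta}$ \citep[Propositions~10 and~14]{py}. Thus $j^aw_{(j)}\to1/\Sigma>0$, which gives the second claim.

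Fix an integer $j_0>2a$. Then $\E Z\le j_0^a+C\,\E[\Sigma^{-1-\theta}\sup_{j\ge j_0}(j/\Gamma_j)^a]$. The first factor is at most $\Gamma_1^{a(1+\theta)}$, so it is square integrable. Since $\Gamma_j/j$ is a reverse martingale, $(j/\Gamma_j)^a$ is a reverse submartingale for $j\ge j_0$, and it is square integrable at $j_0$. Doob's inequality and Cauchy--Schwarz finish the proof.
\end{proof}

\subsection{The upper bound in Theorem~\ref{thm:hdp}}\label{app:hdpup}

Write $P_0=\sum_iu_i\delta_{z_i}$ in the order \eqref{eq:stick}. By the law of large numbers, $\ln u_i\sim-i/\theta$ almost surely. By regularity, the probability that two of $z_1,\dots,z_k$ are closer than $k^{-4/d}$ is at most $Ck^{-2}$, so almost surely this happens for finitely many $k$ only. Fix such a $P_0$. A draw from $Q$ is $\sum_iw_i\delta_{z_i}$ with $w_i=\gamma_i/\tau$. Here the $\gamma_i\sim\mathrm{Gamma}(\alpha u_i)$ are independent, and $\tau=\sum_i\gamma_i$ is independent of $w$.

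\emph{The number of heavy atoms.} Fix $0<\beta<1/\theta$, so that $u_i\le Ce^{-\beta i}$. For $\eta\ge1/n$ the gamma density gives $\Pb(\gamma_i\ge\eta)\le CLu_i$. On the independent event $\{\tau\ge1\}$, $w_i\ge\eta$ implies $\gamma_i\ge\eta$. Therefore
\begin{equation}\label{eq:heavy}
 \Pb(\text{at least $k$ weights are}\ge\eta)\le(CL)^k\sum_{i_1<\dots<i_k}e^{-\beta(i_1+\dots+i_k)}\le(CL)^ke^{-\beta k^2/2},
\end{equation}
since the sum equals $e^{-\beta k(k+1)/2}/\prod_{i\le k}(1-e^{-\beta i})$.

\emph{The code.} Put $M:=\lceil L\rceil$, $K:=\lceil\sqrt L\rceil$, $s:=L-L^{3/4}$ and $\eta_k:=e^{-s/k}$. For each $k\le K$, include in $\cC$ the measures that place multiples of $\eta_k$ on $k$ of the points $z_1,\dots,z_M$ and the remaining mass on $z_1$. Then $|\cC|\le K(2M)^Ke^s\le ne^{-L^{3/4}/2}$.

For a draw, let $k\ge1$ be least such that at most $k$ weights are $\ge\eta_k$. If $k\le K$, rounding the first $M$ weights down to multiples of $\eta_k$ gives a member of $\cC$ within cost $M\eta_k+\sum_{i>M}w_i$. If $k\ge2$, at least $k$ weights are $\ge\eta_{k-1}$. If $k>K$, at least $K$ weights are $\ge\eta_K$. By \eqref{eq:heavy},
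\[
 \E\,W_p^p(P,\cC)\le M\sum_{k\le K}(CL)^ke^{-s/k-\beta k^2/2}+(CL)^Ke^{-\beta K^2/2}+Ce^{-\beta M}.
\]
For $0<\beta'<\beta$ we have $k\ln(CL)\le(\beta-\beta')k^2/2+O(\ln^2L)$, and $\min_{k>0}(s/k+\beta'k^2/2)=\frac32(\beta')^{1/3}s^{2/3}$. Apply Lemma~\ref{lem:couple} and let $\beta'\uparrow1/\theta$. \qed

\section{Lower bounds from the weights}\label{app:lower}

\subsection{The lower bound in Theorem~\ref{thm:dp}}

Fix $\cC\subseteq\cP$ with $|\cC|\le n$. Take the shells at $s:=(L+M\sqrt L)/D$, with a constant $M$ chosen below. The constants up to \eqref{eq:F} do not depend on $M$. Fix $k$ in the window $|k-k_*|\le c_0\sqrt{k_*}$, so that $k\sim\sqrt{L/(\kappa D)}$, and put $\ell:=\lceil\sqrt k\rceil$.

\emph{Good draws.} Let $r_j$ be half the distance from $X_j$ to the nearest other point among $X_1,\dots,X_{2k}$. Call a draw \emph{good} if it lies in $\Sh_k$ and
\begin{enumerate}
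\item[(a)] $|I|/(2\theta+2)\le\sum_{i\in I}\xi_i\le2|I|/\theta$ for every integer interval $I\subseteq[1,2k]$ with $|I|\ge\ell$;
\item[(b)] $\sum_{j\le k}V_j^{-1/3}\le Ck$;
\item[(c)] $\sum_{j\le k}(kr_j^d)^{-1/2}\le Ck$.
\end{enumerate}
Under $\Pb_k$ the rates of the $\xi_i$ lie in $[\theta,\theta+1]$. So (a) fails with probability at most $Ck^2e^{-c\ell}$, by Chernoff's bound. The $V_j^{-1/3}$ have bounded second moments, so for large $C$, (b) fails with probability $O(1/k)$, by Chebyshev's inequality. Regularity gives $\Pb_k(kr_j^d\le u)\le Cu$, so the terms in (c) have bounded means. For large $C$, (c) then holds with probability at least $\frac12$, independently of the weights. By Lemma~\ref{lem:shell}(ii),
\begin{equation}\label{eq:good}
 \Pb_k(\text{good})\ge ck^{-1/2}.
\end{equation}
By (a), a good draw satisfies
\begin{equation}\label{eq:ys}
 e^{-Ck}\le\Phi\le e^{-ck},\qquad y_{2k+1}\le e^{-ck}\Phi,\qquad e^{c\ell}\le y_{k-\ell}/\Phi\le e^{C\ell}.
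\end{equation}

\emph{One codeword.} Fix $\mu\in\cC$ and an integer power $t$ of $e$. Let $F$ be the event that the draw is good, $t/e<\Phi\le t$, and $W_p^p(P,\mu)\le k^bt$. We show that
\begin{equation}\label{eq:F}
 \Pb_k(F)\le e^{-Ds+Ck}.
\end{equation}
If $F$ is nonempty, fix one draw $P'$ in it. Until \eqref{eq:F} is proved, $w_j,V_j,y_j,r_j$ and $\Phi$ refer to this draw. Crop it to $2k$ atoms by moving all later atoms onto atom $2k$, and call the result $\mu_0$. By \eqref{eq:ys} the crop costs at most $y_{2k+1}\le k^bt$. The triangle inequality through $\mu$ and $P'$ gives
\[
 F\subseteq\{W_p^p(P,\mu_0)\le\varepsilon\},\qquad \varepsilon:=3^pk^bt\in[e^{-Ck},\tfrac12].
\]

Let $J:=\{1,\dots,k-\ell\}$. For $j\in J$, (b) and (c) bound $V_j$ and $r_j$ below by fixed powers of $1/k$, while $y_j\ge e^{c\ell}\Phi$. So $w_jr_j^p\ge8\varepsilon$ for large $k$, and Proposition~\ref{prop:ball} applies with $m=2k$. Since $(b-1)D=-p/d$, it gives
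\[
 \Pb(F)\le e^{Ck}\prod_{j\in J}(kr_j^d)^{-p/d}V_j^{-D}\cdot\prod_{j\in J}(\Phi/y_j)^D .
\]
The first product is at most $e^{Ck}$, by (b), (c) and $x\le e^x$. For the second, $\prod_{j\le k}(\Phi/y_j)=e^{-s}$ on $\Sh_k$. By \eqref{eq:ys}, each of the $\ell$ factors omitted from $J$ is at least $e^{-C\ell}$. So the second product is at most $e^{-Ds+C\ell^2}$, and $\ell^2\le4k$. Finally $d\Pb_k/d\Pb\le1/\E G_k\le e^{Ck}$. This proves \eqref{eq:F}.

\emph{All codewords and all shells.} By \eqref{eq:ys} only $O(k)$ values of $t$ occur. Summing \eqref{eq:F} over them and over $\cC$,
\[
 \Pb_k\bigl(\text{good},\ W_p^p(P,\cC)\le k^b\Phi\bigr)\le e^{L-Ds+Ck}=e^{Ck-M\sqrt L}\le e^{-k}
\]
once $M$ is large. With \eqref{eq:good}, the event that the draw lies in $\Sh_k$ and $W_p^p(P,\cC)>k^b\Phi$ has $\Pb_k$-probability at least $ck^{-1/2}$. The shells are disjoint, and the window contains $\asymp\sqrt{k_*}$ integers. By \eqref{eq:tilt}, Lemma~\ref{lem:shell}(i) and \eqref{eq:square},
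\[
 \E\,W_p^p(P,\cC)\ge c\sum_{|k-k_*|\le c_0\sqrt{k_*}}k^{b-1/2}e^{-s/k-\kappa k}\ge c\,k_*^b\,e^{-2\sqrt{\kappa s}}.
\]
Since $\sqrt s=\sqrt{L/D}+O(1)$, this is at least $c\,\psi(n)$. \qed

\subsection{The lower bounds in Theorem~\ref{thm:poly}}

\begin{lemma}[Many comparable atoms]\label{lem:many}
Let $Q$ be the law of a species sampling process with a regular base, and let $k\ge\ln(2n)$. Let $\cE$ be an event of the weights on which $w_{(k)}\ge\eta$ and $\sum_{j>k}w_{(j)}\le Mk\eta$. Then $q_n(Q)\ge c\,\Pb(\cE)\,\eta k^{1-p/d}$, with $c$ depending only on $M,C_0,d,p$.
\end{lemma}

\begin{proof}
Define $r$ by $(1+2M)C_0kr^d=(2e)^{-2}$, and put $\varepsilon:=2^{-p}k\eta r^p/4$. Suppose that the draws within cost $\varepsilon$ of a codeword include a draw $P'$ in $\cE$. Then all of them are within cost $2^p\varepsilon$ of $P'$.

Let $U:=\{x:P'(B(x,r))\ge\eta/2\}$, and let $\nu$ be the part of $P'$ beyond its $k$ heaviest atoms. A point $x\in U$ is within $r$ of one of those $k$ atoms or has $\nu(B(x,r))\ge\eta/2$. By Markov's inequality and Fubini's theorem,
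\[
 H(U)\le kC_0r^d+(2/\eta)\,Mk\eta\,C_0r^d=(2e)^{-2}.
\]
In any plan from $P$ to $P'$, an atom of weight at least $\eta$ outside $U$ sends mass at least $\eta/2$ farther than $r$. So if $P$ is in $\cE$ and within cost $2^p\varepsilon$ of $P'$, at least half of its $k$ heaviest atoms lie in $U$. Given the weights, this has probability at most $2^kH(U)^{k/2}\le e^{-k}\le1/(2n)$. Hence $n$ codewords leave half of $\cE$ at cost above $\varepsilon$.
\end{proof}

For some $z$, the event $\cE:=\{1/z\le j^aw_{(j)}\le z\text{ for all }j\}$ has positive probability. The lemma with $k=\lceil\ln(2n)\rceil$, $\eta=k^{-a}/z$ and $M=z^2/(a-1)$ gives $q_n(Q)\ge cL^{1-a-p/d}$. For the supremum over all laws, take $k$ equal weights, $\eta=1/k$ and $M=0$. \qed

\subsection{The lower bound in Theorem~\ref{thm:hdp}}

Keep the notation of Appendix~\ref{app:hdpup}. Put $k:=\lceil(\theta L)^{1/3}\rceil$ and
\[
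 \cE:=\Bigl\{\gamma_1,\dots,\gamma_k\in[1,2],\ \sum_{i>k}\gamma_i\le1/n\Bigr\}.
\]
The last sum is gamma with shape $h=\alpha\sum_{i>k}u_i=o(1/L)$. So it is at most $1/n$ with probability at least $e^{-1/n}n^{-h}/\Gamma(1+h)\to1$. Also $\Pb(\gamma_i\in[1,2])\ge cu_i$. Therefore $\Pb(\cE)\ge\exp(-(1+o(1))k^2/(2\theta))$. Given $\cE$, the variables $\gamma_1,\dots,\gamma_k$ are independent with densities at most $C$.

Let $\varepsilon\ge1/n$, and let $P,P'$ be draws in $\cE$ within cost $\varepsilon$ of one codeword. An excess of mass at $z_i$, $i\le k$, must go to atoms beyond the $k$th, which hold at most $1/n$, or travel at least $k^{-4/d}$. So $|w_i-w_i'|\le Ck^{4p/d}\varepsilon$ for $i\le k$. Since $w_1\ge1/(2k+1)$ and $w_i'/w_1'\le2$,
\[
 |\gamma_i/\gamma_1-\gamma_i'/\gamma_1'|=|w_i/w_1-w_i'/w_1'|\le Ck^{1+4p/d}\varepsilon .
\]
Fix $P'$ and condition on $\cE$ and $\gamma_1$. The probability that $P$ is within cost $\varepsilon$ of the codeword is then at most $(Ck^{1+4p/d}\varepsilon)^{k-1}$. This is $1/(2n)$ at $\varepsilon=ck^{-1-4p/d}(2n)^{-1/(k-1)}$, which exceeds $1/n$. Thus
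\[
 q_n(Q)\ge\tfrac12\Pb(\cE)\,\varepsilon\ge\exp\Bigl(-(1+o(1))\Bigl(\frac{k^2}{2\theta}+\frac Lk\Bigr)\Bigr),
\]
and $k^2/(2\theta)+L/k\sim\frac32\theta^{-1/3}L^{2/3}$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

For the upper bound in (i), use $q_N(Q')\le\frac32q_N(Q)$ in Lemma~\ref{lem:couple}, with $N$ as in the proof of Theorem~\ref{thm:dp}. In (ii), the nearest-neighbor rule errs by at most the distance to the sample, whose $Q$-mean is at most $\WW_1(\hat Q_n,Q)$. We turn to the lower bounds. Balls are now closed balls of $(\cP,W_1)$.

\emph{One scale.} Let $m:=\lceil\log_2n\rceil$ and $\Omega_i:=\{P:Q(B(P,2^{-i}))\le1/(2n)\}$. These sets increase with $i$, and $\Omega_0$ is empty. A maximal subset of $\Omega_i^c$ with mutual distances above $2^{1-i}$ has fewer than $2n$ points, and it covers $\Omega_i^c$ at radius $2^{1-i}$. The union of these subsets over $0\le i\le m$ shows that
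\[
 q_{2n(m+1)}(Q)\le4\sum_{i=1}^m2^{-i}Q(\Omega_i)+2/n .
\]
By Theorem~\ref{thm:dp}, some $\varepsilon=2^{-i}$ and $\Omega=\Omega_i$ satisfy $\varepsilon Q(\Omega)\ge c\,\psi(n)/L$. The same theorem gives $N:=n^2$ codewords $\mu_1,\dots,\mu_N$ with mean error $O(\psi(n^2))=o(\psi(n)/L)$. By Markov's inequality, the part $\Omega'$ of $\Omega$ within $\varepsilon/4$ of them has $Q(\Omega')\ge Q(\Omega)/2$.

\emph{Separated cells.} We use the ball growing of \citet{awerbuch}. Put $I:=\lceil\log_2(2N)\rceil+1$ and $h:=\varepsilon/(4I)$. Start with $R=\Omega'$ and take $j=1,\dots,N$ in turn. If $Q(R\cap B(\mu_j,\varepsilon/4))<Q(\Omega')/(2N)$, delete this ball from $R$. Otherwise the mass cannot double $I$ times, so some $r=\varepsilon/4+ih$ with $0\le i<I$ satisfies
\[
 Q(R\cap B(\mu_j,r+h))\le2\,Q(R\cap B(\mu_j,r)).
\]
In that case put $U_j:=R\cap B(\mu_j,r)$ and delete $B(\mu_j,r+h)$ from $R$. At the end $R$ is empty. So $\sum_jQ(U_j)\ge Q(\Omega')/4$, and the cells $U_j$ are at mutual distance at least $h$.

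Let $\varphi_j:=(h/2-W_1(\cdot,U_j))_+$ and $O_j:=\{\varphi_j>0\}$. By the separation the $O_j$ are disjoint, and $\sum_j\sigma_j\varphi_j$ is $1$-Lipschitz for all $\sigma_j\in\{0,\pm1\}$. Each $O_j$ lies within $\varepsilon$ of a point of $U_j\subseteq\Omega$, so $Q(O_j)\le1/(2n)$. Split the cells into three groups, each with $\sum Q(O_j)\le\frac12$, and keep the group with the largest $\sum Q(U_j)$. For that group
\begin{equation}\label{eq:cells}
 h\sum_jQ(U_j)\ge hQ(\Omega)/24\ge c\,\psi(n)/L^2 .
\end{equation}

\emph{The signs.} What follows is Assouad's argument \citep{tsybakov}. Let the $\sigma_j$ be independent uniform signs. For (ii) take $f=\sum_j\sigma_j\varphi_j$. With probability at least $\frac12$ the sample misses $O_j$, and then $\sigma_j$ is independent of the data. So the mean risk of any learner is at least $\frac h4\sum_jQ(U_j)$.

For (i) let $Q_\sigma$ have density $1+\frac14\sum_j\sigma_j(\mathbf 1_{U_j}-Q(U_j))\in[\frac12,\frac32]$ with respect to $Q$. Suppose $\sigma$ and $\sigma'$ differ exactly on $J$, and test with $f=\sum_{j\in J}\sigma_j\varphi_j$. Since $|\int f\,dQ|\le h/4$,
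\[
 \WW_1(Q_\sigma,Q_{\sigma'})\ge\frac12\sum_{j\in J}Q(U_j)\Bigl(\frac h2-\sigma_j\int f\,dQ\Bigr)\ge\frac h8\sum_{j\in J}Q(U_j).
\]
Flipping one sign changes $Q_\sigma$ by at most $1/(4n)$ in total variation, and the law of the sample by at most $\frac14$. So every guess of $\sigma_j$ errs with probability at least $\frac38$. Given an estimator $\tilde Q$, let $Q_{\tilde\sigma}$ be a nearest member of the family. Then $\WW_1(\tilde Q,Q_\sigma)\ge\frac12\WW_1(Q_{\tilde\sigma},Q_\sigma)$, so the mean risk is at least $\frac{3h}{128}\sum_jQ(U_j)$. Both lower bounds now follow from \eqref{eq:cells}. \qed

\end{document}
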